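# Over-smoothing beyond Dirichlet Energy in Nonlinear Networks: Curvature and the Critical Order 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order derivative energies $\mathcal E_m$ were recently proposed as measures of over-smoothing, with Dirichlet energy as the case $m=1$. Linear diffusion reduces them at the graph-independent rate $k^{-m}$ in the depth $k$, but for $m>1$ an activation can undo this gain. We prove that on every weighted graph with Bakry–Émery curvature at least $-K$, ReLU and the other usual activations satisfy
$$\mathcal E_m(\sigma(f))\le C_m\big(\mathcal E_m(f)+K^{m-1}\mathcal E_1(f)\big),\qquad 1<m<3/2 .$$
The constant does not depend on the size, degrees, weights or spectral gap of the graph. This is a dimension-free graph version of a theorem of Bourdaud and Meyer. We also treat networks with nonnegative weights and an activation in every layer. Under nonnegative curvature their worst-case decay rate is $k^{-\min(m,3/2)}$, with an extra logarithm at $m=3/2$. Explicit examples show that the range of $m$ and the rates are optimal, and that the curvature term cannot be removed.

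## 1 Introduction

A Graph Neural Network (GNN) alternates between averaging features over neighbors and applying a nonlinear map at each node (Kipf and Welling, 2017). Repeated averaging makes the nodes hard to tell apart, an effect called *over-smoothing*.

Oono and Suzuki (2020) and Cai and Wang (2020) proved exponential over-smoothing for graph convolutions, at a rate set by the spectral gap. Both proofs rely on the fact that the activation does not increase the chosen measure, which is the variance in the first case and the Dirichlet energy in the second. Later work treats attention (Wu et al., 2023), the influence of curvature (Nguyen et al., 2023), and rank collapse under nonnegative weights (Zhang et al., 2026).

Responding to a question of Rusch et al. (2023), Guan and Shi (2025) proposed the energies $\mathcal E_m$ of higher-order derivatives as node similarity measures. They showed that these are equivalent on a fixed graph, and obtained decay rates for linear propagation. The equivalence constants degenerate as the spectral gap $\lambda_1$ tends to zero, and it is in this regime that the orders differ. Indeed, $k$ lazy diffusion steps give $\mathcal E_m\le C_mk^{-m}\mathcal E_0$ on every graph.

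To carry this finer information through a nonlinear network, one must control the activation. The equivalence bounds its effect on $\mathcal E_m$ only by the factor $(\lambda_{\max}/\lambda_1)^{m-1}$, which grows with the graph.

On $\mathbb R^n$, Bourdaud and Meyer (1991) and Oswald (1992) showed that $f\mapsto|f|$ is bounded on the Sobolev space $H^m$ for $m<3/2$; see also Li (2021). It is not a contraction when $m>1$ (Musina and Nazarov, 2017). The boundedness proofs work by restriction to lines. A general graph has no lines, and its random walk can make jumps on many scales at once. To our knowledge, no dimension-free bound above order one has appeared even for the hypercube.

Our contributions are the following. We show that a curvature bound alone controls the activation, with a universal constant, for all $m<3/2$ (Theorem 3.1). For networks with nonnegative weights we prove decay rates whose constants do not depend on the number of activations (Theorem 4.2). Finally, we show that the range of orders and these rates are sharp (Theorem 5.1).

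## 2 Preliminaries and Notation

Let $G=(V,E,\omega,\mu)$ be a finite connected weighted graph. For $f:V\to\mathbb R^d$, the Laplacian and the squared gradient are
$$\Delta_\mu f(x)=\sum_y\frac{\omega_{xy}}{\mu_x}\big(f(y)-f(x)\big),\qquad \Gamma(f)(x)=\sum_y\frac{\omega_{xy}}{2\mu_x}\,|f(y)-f(x)|^2 .$$
We rescale $\omega$ and $\mu$ together so that $\mu$ is a probability measure. Norms of functions refer to $\mu$, and $\|W\|$ is the spectral norm of a matrix $W$.

Put $L=-\Delta_\mu$ and $M_{\max}=\max_x\sum_y\omega_{xy}/\mu_x$. The spectrum of $L$ lies in $[0,2M_{\max}]$. Up to a common normalizing factor, the energies of Guan and Shi are
$$\mathcal E_m(f)=\|L^{m/2}f\|_2^2\quad(m>0),\qquad \mathcal E_0(f)=\|f-\bar f\|_2^2,\qquad \bar f=\int f\,d\mu .$$

Let $H_t=e^{-tL}$ be the heat semigroup and $(\xi_t)$ its random walk. The walk starts at $x$ under $\mathbb E_x$ and is stationary under $\mathbb E$. By the spectral theorem,
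$$\int_0^\infty\|H_tf-f\|_2^2\,\frac{dt}{t^{1+m}}=c_m\,\mathcal E_m(f),\qquad 0<m<2. \tag{1}$$
The local oscillation of $f$ is
$$\operatorname{Osc}_t(f)(x)=\mathbb E_x|f(\xi_t)-f(x)|^2=\operatorname{Var}_t(f)(x)+|H_tf-f|^2(x),$$
where
$$\operatorname{Var}_t(f)=H_t|f|^2-|H_tf|^2=2\int_0^tH_u\Gamma(H_{t-u}f)\,du. \tag{2}$$
The last identity follows by differentiating $H_u|H_{t-u}f|^2$ in $u$.

**Definition 2.1 (Curvature).** Let $K\ge0$. The graph $G$ has *curvature at least $-K$* if
$$\Gamma(H_tf)\le e^{2Kt}H_t\Gamma(f)\qquad\text{for all $f$ and all $t\ge0$.}$$

This is the semigroup form of the condition $CD(-K,\infty)$ of Bakry and Émery (1985). Every finite graph satisfies it for some $K$; see Lin and Yau (2010). One may take $K=0$ for all Cayley graphs of abelian groups, including tori and hypercubes. The same holds for slices of the hypercube and for the symmetric group with all transpositions (Klartag et al., 2016).

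All theorems are proved in the Appendix.

## 3 Theoretical analysis of the measures under activation

### 3.1 Stability of higher-order energies

Activations act entrywise. For a Lipschitz function $\sigma:\mathbb R\to\mathbb R$, let $\|\sigma\|_*$ be its Lipschitz constant plus the total variation of $\sigma'$. This is finite for the absolute value, ReLU, LeakyReLU, ELU, GELU, SiLU and tanh.

**Theorem 3.1.** *For each $1<m<3/2$ there is a constant $C_m\geq 1$, depending only on $m$, with the following property. If $G$ has curvature at least $-K$, then for every activation $\sigma$ and every $f:V\to\mathbb R^d$,*
$$\mathcal E_m(\sigma(f))\le C_m\|\sigma\|_*^2\,\big(\mathcal E_m(f)+K^{m-1}\mathcal E_1(f)\big).$$

Thus the factor $(\lambda_{\max}/\lambda_1)^{m-1}$ is replaced by a constant multiple of $1+(K/\lambda_1)^{m-1}$. No symmetry, degree bound, dimension bound or lower bound on the edge weights is assumed.

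The proof has three ingredients.

1. We measure the kink of $|f|$ by the Bregman divergence of $|\cdot|^p$, with $p$ close to $1$. This quantity is almost additive along the random walk.
2. Curvature forces small-scale oscillation to be visible at larger scales. Rare large jumps can dominate $\Gamma(f)$, so we apply this fact to truncations of $f$, at a level that depends on the node.
3. Truncation creates errors as large as the quantity being estimated. Averaging over many truncation levels makes the errors from nearby time scales small. A maximal inequality handles distant time scales, and this step requires $m<3/2$.

### 3.2 Spectral concentration after an activation

Theorem 3.1 limits how much energy an activation can move to high frequencies. On the hypercube, with each coordinate flipped at rate $1/2$, the Walsh function indexed by $S$ has eigenvalue $|S|$. The theorem then takes the following form.

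**Corollary 3.2.** *For $1<m<3/2$, every $N$, and every $f:\{-1,1\}^N\to\mathbb R$,*
$$\sum_S|S|^m\,\widehat{|f|}(S)^2\le C_m\sum_S|S|^m\,\hat f(S)^2 .$$
*In particular, if $f$ has degree $D$, then $|f|$ has Fourier weight at most $C_m(D/\ell)^m\mathcal E_0(f)$ above level $\ell$.*

The contraction of Dirichlet energy gives only the exponent $m=1$ here.

## 4 Theoretical analysis of over-smoothing

In this section $G$ has nonnegative curvature and $M_{\max}\le1/2$. The aggregation operator $P$ is either the lazy random walk $I+\Delta_\mu$ or the heat kernel $e^{\Delta_\mu}$. Biases are arbitrary and are shared by all nodes.

Theorem 3.1 gives the linear rate for networks with a fixed number of activations and arbitrary weights.

**Theorem 4.1.** *Let $Y$ be obtained from $X$ by $N$ layers $X\mapsto\sigma(P^{k_l}XW^l+b^l)$, and let $k=\sum_lk_l\ge1$. For $1<m<3/2$,*
$$\mathcal E_m(Y)\le\Big(\frac Nk\Big)^m\ \prod_{l}\big(C_m\|\sigma\|_*^2\|W^l\|^2\big)\ \mathcal E_0(X).$$

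When every propagation step is followed by an activation, the factor $C_m^N$ is too large. We remove it for networks with nonnegative weights, which are graph versions of input convex networks (Amos et al., 2017). For $P=I+\Delta_\mu$ we use the discrete-time curvature condition
$$\Gamma(Pf)\le P\,\Gamma(f)\qquad\text{for all } f. \tag{3}$$
For $P=e^{\Delta_\mu}$, condition (3) is automatic. On abelian Cayley graphs it holds for both choices of $P$ by Jensen's inequality, since $P$ commutes with translations.

Define
$$\rho_m(k)=\begin{cases}k^{-m},&0<m<3/2,\\ k^{-3/2}\log k,&m=3/2,\\ k^{-3/2},&m>3/2.\end{cases}$$

**Theorem 4.2.** *Assume (3). Let $X^{l+1}=\sigma(PX^lW^l+b^l)$, where $\sigma$ is convex, nondecreasing and $1$-Lipschitz, and each $W^l$ is entrywise nonnegative. Let $k\ge2$ and $\Pi=W^0\cdots W^{k-1}$. Then*
$$\mathcal E_m(X^k)\le C_m\,k^{-m}\,\|\Pi\|^2\,\mathcal E_0(X^0)\qquad\text{for }0<m<3/2.$$
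*Moreover, with $X^0_a$ denoting the input channels,*
$$\mathcal E_m(X^k)\le C_m\,\rho_m(k)\,\|\Pi\|^2\sum_a\|X^0_a-\bar X^0_a\|_\infty^2\qquad\text{for all }m>0 .$$
*The constants depend only on $m$.*

Below order $3/2$, such a network therefore obeys the same bound as linear diffusion, at any depth and width. Only the norm of the product $\Pi$ enters. A first layer with signed weights is also covered, by treating $X^0W^0$ as the input.

## 5 Verification of sharpness

Write $f_+=\operatorname{ReLU}(f)$. The networks below have width one, all weights equal to $1$, ReLU activations, and inputs bounded by $1$.

**Theorem 5.1.**

1. *On cycles, which have nonnegative curvature, the ratio $\mathcal E_m(f_+)/\mathcal E_m(f)$ is unbounded for every $m\ge3/2$. For each $k\ge2$, some network on a cycle satisfies $\mathcal E_m(X^k)\ge c_m\rho_m(k)$ for all $m>0$.*
2. *On weighted paths with four nodes, the same ratio is unbounded for every $1<m\le2$. For each large $k$, some network on such a path satisfies $\mathcal E_m(X^k)\ge c/k$ for all $1<m\le 2$.*

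Part 1 shows that the range in Theorem 3.1 and all three rates in Theorem 4.2 are optimal. Part 2 shows that the curvature term in Theorem 3.1 is needed. Without a geometric hypothesis, a single ReLU can erase the whole gain over Dirichlet energy.

## 6 Conclusion

Under nonnegative curvature, activations preserve the higher-order energies uniformly over graphs exactly for orders below $3/2$. The same order governs over-smoothing in deep networks with nonnegative weights. We have not optimized $C_m$ as $m\to3/2$, and our depth-independent constants do not cover signed hidden weights or attention.

## A Proofs of theorems

### A.1 Proof of Theorem 3.1

Choose $1<p<2$ and $0<\gamma<\beta<1$, and put $q=2/p$. Since $m<3/2$, we can take $p,\gamma,\beta$ so close to $1$ that
$$m<q\beta,\qquad \eta:=1+\gamma(1-p/2)-m>0. \tag{4}$$
In this proof, positive constants $c,C$ depend only on $m$ and on these choices.

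#### The use of curvature

Let
$$Q_t=(I+tL)^{-1}=\int_0^\infty e^{-u}H_{ut}\,du .$$
Then
$$H_rQ_t=e^{r/t}\int_{r/t}^\infty e^{-u}H_{ut}\,du,\qquad\text{so}\qquad H_rQ_th\le e^{r/t}Q_th\quad\text{for }h\ge0. \tag{5}$$
Given $r>0$, put $t_j=2^jr$ and define
$$R_0=\tfrac13(I+H_r+Q_{2r}),\qquad R_j=Q_{2t_j}\quad(j\ge1).$$
These are Markov operators that preserve $\mu$.

**Lemma A.1.** *Suppose $Kr<1$, and let $J$ be the first index with $Kt_J\ge1$. For every $g:V\to\mathbb R$, pointwise,*
$$\operatorname{Osc}_r(g)\le C\sum_{0\le j<J}2^{-\beta j}R_j\big[(g-Q_{t_j}g)^2\big]+C2^{-\beta J}\int_0^\infty e^{-u}\operatorname{Osc}_{ut_J}(g)\,du .$$
*If $K=0$, then $J=\infty$ and the last term is absent.*

*Proof.* By (2) and Definition 2.1,
$$H_th^2\ge2\,\Gamma(H_th)\int_0^te^{-2Ku}du .$$
This gives the standard reverse Poincaré inequality $2\Gamma(H_th)\le(t^{-1}+2K)H_th^2$; see Bakry et al. (2014). Apply it to $H_{r-u}h$ inside formula (2) for $\operatorname{Var}_r(H_th)$, and use Jensen's inequality. Together with the trivial bound, this gives
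$$\operatorname{Var}_r(H_th)\le\min\{1,\ r/t+2Kr\}\,H_{r+t}h^2 .$$

Fix $\beta'=(1+\beta)/2$, and let $t\ge r$ satisfy $Kt\le2$. The Minkowski and Cauchy–Schwarz inequalities give
$$\operatorname{Var}_r(Q_th)\le\Big(\frac rt\Big)^{\beta'}\Big(\int_0^\infty e^{-u}(u^{-1}+4)^{\beta'}du\Big)\,H_rQ_th^2 .$$
By (5),
$$H_rQ_th-Q_th=\int_0^\infty e^{-u}\big(e^{r/t}1_{u>r/t}-1\big)H_{ut}h\,du .$$
By Cauchy–Schwarz, the square of this is at most $(e^{r/t}-1)Q_th^2$. Adding the two bounds and using (5) again, we get
$$\operatorname{Osc}_r(Q_th)\le C(r/t)^{\beta'}Q_th^2. \tag{6}$$

Put $d_j=g-Q_{t_j}g$. Since $Q_t-Q_{2t}=Q_{2t}(I-Q_t)$,
$$g=d_0+\sum_{j<J}Q_{2t_j}d_j+Q_{t_J}g .$$
When $J=\infty$, the last term is the constant $\bar g$. For the first term, $\operatorname{Osc}_r(d_0)\le2H_rd_0^2+2d_0^2$. To the terms of the sum we apply (6). To the last term, at the node $x$, we apply (6) with $h=g-g(x)$.

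At each node $\operatorname{Osc}_r^{1/2}$ is a seminorm. The triangle inequality and Cauchy–Schwarz in $j$ finish the proof, because $\beta<\beta'$. ∎

#### A nonlinear oscillation

Let $\Phi(z)=|z|^p$, and let
$$B(y,z)=\Phi(z)-\Phi(y)-\Phi'(y)(z-y)$$
be its Bregman divergence. Write $s=z-y$. We have $\Phi''=p(p-1)|\cdot|^{p-2}$, which is locally integrable. Taylor's formula, in the two cases $|s|\le|y|/2$ and $|s|>|y|/2$, gives
$$c\,s^2(|y|+|s|)^{p-2}\le B(y,z)\le C\,s^2(|y|+|s|)^{p-2}, \tag{7}$$
as well as $|\Phi'(z)-\Phi'(y)|\le C|s|(|y|+|s|)^{p-2}$. Since $p/(p-1)\ge2$, these imply
$$|\Phi'(z)-\Phi'(y)|^{p/(p-1)}\le CB(y,z). \tag{8}$$

Fix $f:V\to\mathbb R$ and define
$$\psi_t(x)=\mathbb E_xB\big(f(x),f(\xi_t)\big),\qquad a_t=\psi_t^{1/p},\qquad \varepsilon_t=|H_tf-f| .$$
Let $\nu$ be the measure $r^{-1-m}dr\otimes\mu$ on $(0,\infty)\times V$. Replacing $r$ by $Tr$ in an integrand multiplies its $\nu$-integral by $T^m$. Put
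$$\Theta=\int a_r^2\,d\nu=\int\psi_r^q\,d\nu,\qquad \delta^2=\mathcal E_m(f)+K^{m-1}\mathcal E_1(f).$$
We will prove
$$\Theta\le C\delta^2. \tag{9}$$

We first check that (9) implies the theorem. The nonnegative quantity $|z|-|y|-\operatorname{sgn}(y)s$ is at most $2|s|$, and it vanishes unless $|s|\ge|y|$. By (7) it is at most $CB(y,z)^{1/p}$. Hence
$$\big|H_t|f|-|f|\big|\le\varepsilon_t+Ca_t,$$
and (1) and (9) give $\mathcal E_m(|f|)\le C\delta^2$.

A general activation can be written as
$$\sigma(z)=\sigma(0)+\frac{\sigma'(-\infty)+\sigma'(+\infty)}2\,z+\frac12\int\big(|z-b|-|b|\big)\,d\sigma'(b).$$
The seminorm $\mathcal E_m^{1/2}$ vanishes on constants, and $\delta$ is unchanged when $f$ is replaced by $f-b$. Minkowski's inequality therefore proves the theorem for $d=1$. Summing over channels gives the general case.

It remains to prove (9). On a finite graph $\psi_t=O(\min\{t,1\})$, and $q>m$, so $\Theta<\infty$. Both sides of (9) are homogeneous of degree two in $f$. **We may therefore assume $\Theta=1$ and $\delta\le1$, and we must show $\delta\ge c$.**

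The next lemma does not use curvature. Its dyadic decomposition follows Peligrad and Utev (2005).

**Lemma A.2.** *For $T=2^j$, let $S_T=\sum_{0\le i<T}\psi_r(\xi_{ir})$. Then*
$$\Big(\int_0^\infty\mathbb E\,S_T^q\ \frac{dr}{r^{1+m}}\Big)^{1/q}\le C\,(T^{m/q}+\delta T).$$

*Proof.* We start from the identity
$$B(y,w)=B(y,z)+B(z,w)+(\Phi'(z)-\Phi'(y))(w-z).$$
Take $y=f(x)$, $z=f(\xi_t)$ and $w=f(\xi_{2t})$. The Markov property gives
$$\psi_t+H_t\psi_t=\psi_{2t}+\zeta_t,\qquad |\zeta_t|\le Ca_t^{p-1}(H_t\varepsilon_t^2)^{1/2},$$
where the bound follows from (8) and Hölder's inequality. Since $1/q=(p-1)/2+1/2$, Hölder's inequality and (1) give $\|\zeta_r\|_{L^q(\nu)}\le C\delta$.

For $0\le l<j$, put $t=2^lr$ and $N=T/2^{l+1}$. Then
$$\sum_{i<2N}\psi_t(\xi_{it})=\sum_{i<N}\big[\psi_t(\xi_{(2i+1)t})-H_t\psi_t(\xi_{2it})\big]+\sum_{i<N}\zeta_t(\xi_{2it})+\sum_{i<N}\psi_{2t}(\xi_{2it}).$$
The first sum on the right consists of martingale differences. For martingale differences $Z_i$ and $1\le q\le2$, one has $\mathbb E|\sum Z_i|^q\le2\sum\mathbb E|Z_i|^q$ (von Bahr and Esseen, 1965). So, in the norm of the lemma, the first sum is at most $CN^{1/q}2^{lm/q}$. The second is at most $CN\delta\,2^{lm/q}$.

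Iterating over $l$ leaves the single term $\psi_{Tr}(\xi_0)$, whose norm is $T^{m/q}$. The total is at most
$$T^{m/q}+C\sum_{l<j}\big(T^{1/q}2^{l(m-1)/q}+\delta T\,2^{l(m/q-1)}\big).$$
The lemma follows because $1<m<q$. ∎

#### Step 1: Truncations

For $M>0$, let $\phi_M(z)=M\tanh(z/M)$ and $g_M=\phi_M(f)$. We have $|\phi_M'|\le1$ and $|\phi_M''|\le CM^{1-p}\Phi''$. Taylor's formula gives
$$|H_tg_M-g_M|\le\min\{2M,\ \varepsilon_t+CM^{1-p}\psi_t\}. \tag{10}$$
Define the following functions of $(r,x)$:
$$A_j=\Big(\int_0^\infty e^{-u}\psi_{ut_j}\,du\Big)^{1/p},\qquad 
D_j=\begin{cases}\int_0^\infty e^{-u}\varepsilon_{ut_j}\,du,&Kt_j<1,\\[4pt] \big(\int_0^\infty e^{-u}\operatorname{Osc}_{ut_j}(f)\,du\big)^{1/2},&Kt_j\ge1.\end{cases}$$
Note that $\int\operatorname{Osc}_t(f)\,d\mu\le2t\,\mathcal E_1(f)$. Together with Jensen's inequality, (1) and the scaling of $\nu$, this gives
$$\int A_j^2\,d\nu\le C2^{jm},\qquad\int D_j^2\,d\nu\le C2^{jm}\delta^2. \tag{11}$$

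Put $\kappa(A,M)=\min\{M,\ M^{1-p}A^p\}^2$. For $Kr<1$, Lemma A.1 and (10) yield
$$\operatorname{Osc}_r(g_M)\le C\sum_{j\ge0}2^{-\beta j}\Big\{R_j\,\kappa(A_j,M)+(I+R_j)\min\{M,D_j\}^2\Big\}. \tag{12}$$
Here the integral in the last term of Lemma A.1 is bounded by $\min\{2M,D_J\}^2$.

We have $\kappa(A,M)\le\min\{A,M\}^2$. Also, $\kappa(A,M')\le4\kappa(A,M)$ whenever $M\le M'\le2M$. As a function of $M/A$, the ratio $\kappa/A^2$ decays like a power at both $0$ and $\infty$. Hence, for all $u>0$,
$$\int_0^\infty\kappa(A,M)\frac{dM}M\le CA^2,\qquad\sum_{\ell\in2^{\mathbb Z}}\kappa(A,u\ell)\le CA^2. \tag{13}$$

#### Step 2: Choosing the truncation level at each node

By (7) and Jensen's inequality, $a_r^2\le C\operatorname{Osc}_r(f)$. So the region $Kr\ge1$ contributes at most $C\delta^2$ to $\Theta$. From now on we consider only points $(r,x)$ with $Kr<1$ and $a:=a_r(x)>0$.

Let $v(M)=\mathbb E_x\min\{|f(\xi_r)-f(x)|,M\}^2$. The upper bound in (7) implies
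$$a^p\le C\int_{|f(x)|}^\infty v(M)M^{p-3}\,dM. \tag{14}$$
The function $v$ is nondecreasing, and $v(M)\le M^2$. Since $\phi_M$ is increasing and $\phi_M'\ge c$ on $[-2M,2M]$,
$$v(M)\le C\operatorname{Osc}_r(g_M)(x)\qquad\text{for }M\ge|f(x)| .$$

Let $\Lambda\ge2$ be a parameter, and split the right side of (14) into three ranges.

- For small enough $c_0$, the range $M\le c_0a$ contributes at most $a^p/2$.
- The range $c_0a\le M\le\Lambda a$ is empty unless $|f(x)|\le\Lambda a$. It therefore contributes at most $Ca^{p-2}\operatorname{Osc}_r(g_{ua})(x)$, for every $u\ge\Lambda$.
- On the range $M\ge\Lambda a$ we bound $v(M)$ by $C\operatorname{Osc}_r(g_M)(x)$.

Average over $u$ with respect to the probability measure $\tau(du)=du/(u\log\Lambda)$ on $[\Lambda,\Lambda^2]$. We obtain
$$a^2\le C_0(U+U'), \tag{15}$$
where
$$U=\int\operatorname{Osc}_r(g_{ua})(x)\,\tau(du),\qquad U'=a^{2-p}\int_{\Lambda a}^\infty\operatorname{Osc}_r(g_M)(x)\,M^{p-3}dM .$$
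When we insert (12) into these expressions, the number $a=a_r(x)$ is held fixed inside the operators $R_j$. Constants that also depend on $\Lambda$ are written $C_\Lambda$.

#### Step 3: The term $U'$

Put $Y_j=A_j+D_j$ and $R_j'=(I+R_j)/2$. For $Y\ge0$,
$$\int_{\Lambda a}^\infty\min\{M,Y\}^2M^{p-3}dM\le C\min\{Y^p,\ Y^2(\Lambda a)^{p-2}\}.$$
So (12) gives
$$U'\le C\sum_j2^{-\beta j}\min\big\{a^{2-p}R_j'(Y_j^p),\ \Lambda^{p-2}R_j'(Y_j^2)\big\}.$$
By Hölder's inequality, (11) and $\Theta=1$,
$$\int U'\,d\nu\le C\sum_j2^{-\beta j}\min\{2^{jm/q},\ \Lambda^{p-2}2^{jm}\}=:b_1(\Lambda). \tag{16}$$
Since $m/q<\beta$, dominated convergence shows that $b_1(\Lambda)\to0$ as $\Lambda\to\infty$.

#### Step 4: The term $U$

Consider a point with $a^2\le2C_0U$. By (12), $U\le C\sum_j2^{-\beta j}U_j$, where $U_j$ is the $\tau$-average of the $j$-th brace at $M=ua$. Because $\gamma<\beta$, some index $j$ satisfies
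$$U_j\ge c\,2^{\gamma j}a^2 .$$
We also have $U_j\le3\Lambda^4a^2$. Thus $j\le j_\Lambda$, for a number $j_\Lambda$ depending only on $\Lambda$ and $m$.

For $\ell\in2^{\mathbb Z}$, put
$$h_{j,\ell}=\int\kappa(A_j,u\ell)\,\tau(du).$$
If $\ell\le a<2\ell$, then $U_j\le4R_jh_{j,\ell}(x)+2R_j'(D_j^2)(x)$. Therefore either $R_j'(D_j^2)(x)\ge ca^2$, or
$$R_jh_{j,\ell}(x)\ge c\,2^{\gamma j}a^2,\qquad\text{where }\ell\le a<2\ell. \tag{17}$$
By (11), the points that satisfy the first alternative for some $j\le j_\Lambda$ contribute at most $C_\Lambda\delta^2$ to $\Theta$. Let $\Omega_j$ be the set of points $(r,x)$ that satisfy (17). We estimate its contribution in two ways.

*Nearby time scales.* The first bound in (13) gives $h_{j,\ell}\le CA_j^2/\log\Lambda$, uniformly in $\ell$. By (17) and (11),
$$\int_{\Omega_j}a_r^2\,d\nu\le\frac{C2^{jm}}{\log\Lambda}. \tag{18}$$

*Distant time scales.* Let $1\le j\le j_\Lambda$ and $T=2^j$, and fix $r$. By (5), for $h\ge0$ the process $e^{-t/(2t_j)}R_jh(\xi_t)$ is a nonnegative supermartingale. Hence, for $y>0$,
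$$\mathbb P\Big(\max_{i<T}R_jh(\xi_{ir})\ge y\Big)\le\frac{2\|h\|_1}{y}.$$
Define
$$a^*=\max_{i<T}\ a_r(\xi_{ir})\,1_{\Omega_j}(r,\xi_{ir}).$$
If $\ell\le a^*<2\ell$, then (17) gives $\max_{i<T}R_jh_{j,\ell}(\xi_{ir})\ge cT^\gamma\ell^2$. Summing over $\ell$ and using the second bound in (13),
$$\mathbb E(a^*)^2\le CT^{-\gamma}\sum_\ell\|h_{j,\ell}\|_1\le CT^{-\gamma}\|A_j\|_2^2 .$$
By (11), it follows that $\int_0^\infty\mathbb E(a^*)^2\,r^{-1-m}dr\le CT^{m-\gamma}$.

Now write $a_r^2=\psi_ra_r^{2-p}$. Stationarity, Hölder's inequality and Lemma A.2 give
$$\int_{\Omega_j}a_r^2\,d\nu\le\frac1T\int_0^\infty\mathbb E\big[S_T\,(a^*)^{2-p}\big]\frac{dr}{r^{1+m}}\le\frac CT\big(T^{mp/2}+\delta T\big)\,T^{(m-\gamma)(1-p/2)} .$$
By the definition of $\eta$ in (4), this yields
$$\int_{\Omega_j}a_r^2\,d\nu\le C2^{-\eta j}+C_\Lambda\delta. \tag{19}$$
For $j=0$, inequality (19) holds trivially because $\Theta=1$.

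#### Step 5: Absorption

By (15), every point under consideration satisfies $a^2\le2C_0U$ or $a^2\le2C_0U'$. Collecting (16), (18), (19) and the terms of order $\delta^2$, we obtain
$$1=\Theta\le2C_0\,b_1(\Lambda)+C\sum_{j\ge0}\min\Big\{\frac{2^{jm}}{\log\Lambda},\ 2^{-\eta j}\Big\}+C_\Lambda\delta .$$
The first two terms depend only on $m$ and $\Lambda$, and they tend to zero as $\Lambda\to\infty$. Choose $\Lambda=\Lambda(m)$ so that their sum is at most $1/2$. Then $\delta\ge1/(2C_\Lambda)$. This proves (9) and the theorem. ∎

### A.2 Proof of Theorem 4.1

Choose a layer with $k_l\ge k/N$. Each earlier layer multiplies $\mathcal E_0$ by at most $\|\sigma\|_*^2$ times the squared norm of its weight matrix.

On the eigenspace of $L$ with eigenvalue $\alpha$, the operator $P$ acts as a number in $[0,e^{-\alpha}]$. Since $\alpha^me^{-2k_l\alpha}\le k_l^{-m}$, we have
$$\mathcal E_m(P^{k_l}Z)\le(N/k)^m\,\mathcal E_0(Z)\qquad\text{for all } Z.$$
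From this point on, $P$ does not increase $\mathcal E_m$, and biases leave it unchanged. A weight matrix $W$ multiplies it by at most $\|W\|^2$. Theorem 3.1 with $K=0$ handles each remaining activation. ∎

### A.3 Proof of Theorem 4.2

In this proof, constants $c,C$ are absolute. Both choices of $P$ satisfy
$$I-P^2\succeq I-P\succeq\tfrac12L,\qquad P|f|^2-|Pf|^2\ge\tfrac13\Gamma(f). \tag{20}$$
The first statement holds because the spectrum of $L$ lies in $[0,1]$. For the second, note that
$$(P|f|^2-|Pf|^2)(x)=\tfrac12\sum_{y,z}P_{xy}P_{xz}|f(y)-f(z)|^2=\min_b\sum_yP_{xy}|f(y)-b|^2 .$$
For $P=I+\Delta_\mu$, the middle expression is at least $2P_{xx}\Gamma(f)(x)\ge\Gamma(f)(x)$. For $P=e^{\Delta_\mu}$, use the last expression and the entrywise bound $e^{\Delta_\mu}\ge e^{-1}(I+\Delta_\mu)$.

#### Step 1: Normalization

By continuity, we may assume that all weights are positive. Let $\varrho\in\{2,\infty\}$, and choose numbers $s^0_a>\|X_a^0-\bar X^0_a\|_\varrho$. Fix an output channel $o$. Define row vectors $s^l$ and column vectors $w^l$ by
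$$s^{l+1}=s^lW^l,\qquad w^k=e_o,\qquad w^l=W^lw^{l+1}.$$
Then $s^lw^l=s^k_o$ for all $l$. Put
$$|z|_l^2=s_o^k\sum_a\frac{w^l_a}{s_a^l}\,z_a^2 .$$
Cauchy–Schwarz gives $(zW^l)_b^2\le s^{l+1}_b\sum_aW^l_{ab}z_a^2/s^l_a$. Consequently
$$|zW^l|_{l+1}\le|z|_l,\qquad |z|_k=|z_o|,\qquad \big\||X^0-\bar X^0|_0\big\|_\varrho\le s^k_o .$$

Discard the other output channels, and rescale coordinates so that these norms become Euclidean. From each layer, subtract its response to the constant input $\bar X^0$. We obtain a network $\mathcal N$ with scalar output and layers $X^{l+1}=F_l(PX^l)$. Each node-wise map $F_l$ is $1$-Lipschitz and order preserving, has convex coordinates, and fixes $0$.

For an arbitrary input $X$ of this normalized network and $0<t\le k$, put
$$g=\mathcal N(X),\qquad u=H_tg-g,\qquad\theta=t/k .$$
We claim that
$$\|u\|_2^2\le C\theta^{3/2}\|X\|_\infty^2,\qquad \|u\|_2^2\le C\theta^{3/2}\log(2/\theta)\,\|X\|_2^2. \tag{21}$$

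#### Step 2: A one-sided bound

By (20),
$$\|X^{l+1}\|_2^2\le\|X^l\|_2^2-\tfrac12\mathcal E_1(X^l),\qquad \mathcal E_1(X^{l+1})\le\mathcal E_1(X^l)-\tfrac12\mathcal E_2(X^l).$$
These also hold for $l=k$ if we set $X^{k+1}=PX^k$. Summing the first inequality and using the monotonicity of $\mathcal E_1$ gives $\mathcal E_1(X^l)\le2\|X\|_2^2/l$. Summing the second then gives a layer $j\in[k/2,k]$ with $\mathcal E_2(X^j)\le16\|X\|_2^2/k^2$. Hence
$$\|H_tX^j-X^j\|_2\le4\theta\|X\|_2. \tag{22}$$

Let $\mathcal M$ be the part of the network that maps $X^j$ to $g$. Jensen's inequality gives $F_l(PH_tY)\le H_tF_l(PY)$ for each layer. Since the layers preserve order, $\mathcal M(H_tY)\le H_t\mathcal M(Y)$. Thus
$$u\ge\mathcal M(H_tX^j)-\mathcal M(X^j).$$
The map $\mathcal M$ is $1$-Lipschitz on $L^2$, so the negative part of $u$ satisfies
$$\|u_-\|_2\le4\theta\|X\|_2. \tag{23}$$

#### Step 3: A pointwise bound

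By (2), (3) and Jensen's inequality, $\operatorname{Osc}_t(PY)\le P\operatorname{Osc}_t(Y)$. The maps $F_l$ do not increase $\operatorname{Osc}_t$. Nonnegative curvature and (2) give $\operatorname{Var}_t(Y)\le2tH_t\Gamma(Y)$. Therefore
$$u^2\le\operatorname{Osc}_t(g)\le P^{k-j}\operatorname{Osc}_t(X^j)\le2t\,H_tP^{k-j}\Gamma(X^j)+\varepsilon^2,$$
where $\varepsilon=(P^{k-j}|H_tX^j-X^j|^2)^{1/2}$. By (22), $\|\varepsilon\|_2\le4\theta\|X\|_2$.

From (3) and (20) we have
$$\Gamma(X^{l+1})\le P\Gamma(X^l),\qquad |X^{l+1}|^2\le P|X^l|^2-\tfrac13\Gamma(X^l).$$
So for $i<j$, by telescoping,
$$(j-i)\,\Gamma(X^j)\le\sum_{l=i}^{j-1}P^{j-l}\Gamma(X^l)\le3P^{j-i+1}|X^i|^2 .$$
Moreover $|X^i|\le P^i|X|\le X^*$, where $X^*=\sup_{i\ge0}P^i|X|$. Averaging over $0\le i\le k/4$ yields
$$|u|\le C\sqrt{\theta Z}+\varepsilon,\qquad Z=\frac1{k+1}\sum_{i=1}^{k+1}P^iH_t\big[(X^*)^2\big]. \tag{24}$$

We have $Z\le\|X\|_\infty^2$. Also $\|u\|_1=2\|u_-\|_1$, because $u$ has mean zero. Multiply (24) by $|u|$, integrate, and use (23):
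$$\|u\|_2^2\le C\theta^{3/2}\|X\|_\infty^2+4\theta\|X\|_\infty\|u\|_2 .$$
This proves the first half of (21).

#### Step 4: Square-integrable inputs

The maximal theorem of Stein (1961) states that a positive semidefinite self-adjoint Markov operator $P$ satisfies $\|\sup_iP^i|h|\|_2\le C\|h\|_2$, with an absolute constant. It gives
$$\|Z\|_1\le C\|X\|_2^2,\qquad\|(I-P)Z\|_1\le C\|X\|_2^2/k,$$
where the second bound uses telescoping.

Let $y>0$. By (24), if $|u|>y$ and $\varepsilon\le y/2$, then $Z\ge z:=cy^2/\theta$. Put $\chi=\min\{Z/z,1\}$. Then $\|\chi\|_2^2\le C\|X\|_2^2/z$. Since $\chi$ is a nondecreasing, $(1/z)$-Lipschitz function of $Z$,
$$\mathcal E_1(\chi)\le2\langle\chi,(I-P)\chi\rangle\le\frac2z\langle\chi,(I-P)Z\rangle\le\frac{C\|X\|_2^2}{zk}.$$
Using (23) and $\mathcal E_1(g)\le2\|X\|_2^2/k$, we get
$$y\,\mu(u>y,\ Z\ge z)\le\langle u+u_-,\chi\rangle\le t\sqrt{\mathcal E_1(g)\mathcal E_1(\chi)}+\|u_-\|_2\|\chi\|_2\le\frac{C\theta\|X\|_2^2}{\sqrt z}.$$
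Chebyshev's inequality handles the sets $\{u_->y\}$ and $\{\varepsilon>y/2\}$. Thus, for every input,
$$y^2\mu(|u|>y)\le C\theta^{3/2}\|X\|_2^2. \tag{25}$$

We now split the input as in the Marcinkiewicz interpolation theorem. Let
$$X_y=X\,1_{\{y/8<|X|\le y/\theta^2\}},\qquad X_y'=X\,1_{\{|X|>y/\theta^2\}},$$
and let $u_y=(H_t-I)\mathcal N(X_y)$. Since $|\mathcal N(X)-\mathcal N(X_y)|\le P^k|X-X_y|$, we have
$$|u-u_y|\le y/4+(I+H_t)P^k|X_y'| .$$
Apply (25) to the input $X_y$, and Markov's inequality to the last term. This gives
$$\mu(|u|>y)\le C\theta^{3/2}\frac{\|X_y\|_2^2}{y^2}+\frac{8\|X_y'\|_1}{y}.$$
Multiplying by $2y$ and integrating over $y$,
$$\|u\|_2^2\le\big(C\theta^{3/2}\log(8/\theta^2)+16\theta^2\big)\|X\|_2^2 .$$
This proves the second half of (21).

#### Step 5: Integration over time scales

For $t\ge k$, we have $\|H_tg-g\|_2\le\|g\|_2\le\|X\|_2$. If $m<3/2$, then (1) and the second half of (21) give
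$$\mathcal E_m(g)\le C_mk^{-m}\|X\|_2^2 .$$

Now let $m\ge3/2$. The first half of (21), with $t=1$, gives
$$\mathcal E_2(g)\le4\|H_1g-g\|_2^2\le Ck^{-3/2}\|X\|_\infty^2 .$$
For $m\ge2$ we have $\mathcal E_m\le\mathcal E_2$. For $3/2\le m<2$ we use (1). There we bound $\|u\|_2^2$ by $t^2\mathcal E_2(g)$ for $t\le1$, and by the first half of (21) for $1\le t\le k$. In all cases,
$$\mathcal E_m(g)\le C_m\,\rho_m(k)\,\|X\|_\infty^2 .$$

Finally, sum over the output channels $o$, using $\sum_o(s_o^k)^2=|s^0\Pi|^2\le\|\Pi\|^2|s^0|^2$. Letting each $s^0_a$ decrease to $\|X_a^0-\bar X_a^0\|_\varrho$ completes the proof. ∎

### A.4 Proof of Theorem 5.1

Let $|f|\le1$ and $k\ge2$. Take unit weights, bias $1$ in the first layer, bias $-1$ in the last layer, and bias $0$ elsewhere. With input $f$, this ReLU network has $X^l=P^lf+1$ for $1\le l<k$. Its output is $X^k=(P^kf)_+$.

(1) Take the cycle $\mathbb Z_n$ with $4\mid n$ and
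$$\Delta_\mu f(x)=\tfrac14\big(f(x+1)+f(x-1)-2f(x)\big).$$
The eigenvalues of $L$ are $\alpha_j=\sin^2(\pi j/n)$. For $f(x)=\sin(2\pi x/n)$, a direct computation gives
$$Lf_+=\alpha_1f_+-\tfrac14\sin(2\pi/n)\,1_{\{0,n/2\}} .$$
For even $j$ with $2\le j\le n/2$, taking Fourier coefficients gives
$$|\widehat{f_+}(j)|=\frac{\sin(2\pi/n)}{2n(\alpha_j-\alpha_1)}\ge\frac c{j^2}.$$
Consequently
$$\mathcal E_m(f_+)\ge c_m\,n^{-2m}\sum_{i=1}^{n/4}i^{2m-4},\qquad\text{while}\qquad\mathcal E_m(f)\le C_mn^{-2m}.$$
The ratio is unbounded as $n\to\infty$ when $m\ge3/2$.

For $n=4\lceil\sqrt k\,\rceil$, we have $P^kf=bf$ with $b\ge1-k\alpha_1\ge1-\pi^2/16$. Hence $\mathcal E_m(X^k)=b^2\mathcal E_m(f_+)\ge c_m\rho_m(k)$.

(2) Before normalization, give the four nodes of a path the masses $1,\epsilon,\epsilon,1$, and give each edge the weight $\epsilon/4$. For $\epsilon\le1$ we have $M_{\max}=1/2$. On odd functions $(-b,-a,a,b)$, the operator $L$ acts by
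$$(a,b)\mapsto\Big(\frac{3a-b}4,\ \frac{\epsilon(b-a)}4\Big).$$
As $\epsilon\to0$, it has an eigenfunction $f$ with $b=1$, $a\to1/3$ and eigenvalue $(1+o(1))\epsilon/6$. So $\mathcal E_m(f)\le C\epsilon^m$.

At the second node, $Lf_+=-a/4$. For $1<m\le2$ it follows that
$$\mathcal E_m(f_+)\ge\mathcal E_2(f_+)\ge c\,\epsilon .$$
The ratio is therefore at least $c\,\epsilon^{1-m}$. For $\epsilon=1/k$ with $k$ large, $P^kf$ is a multiple of $f$ with coefficient at least $1/2$. This gives $\mathcal E_m(X^k)\ge c/k$. ∎
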